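\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\frac12}
\newcommand{\ldim}{\underline{\dim}}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Entropy dissipation and the innovation conjecture]{A Sharp Entropy Dissipation Criterion for the Innovation Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

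\begin{abstract}
\noindent
Let $U_t=B_t+\int_0^t\dot u_s\,ds$, $t\in[0,1]$, where $B$ is a Brownian motion and $\dot u$ is any adapted process in $L^2(dt\times dP)$, and let $Z$ be the innovation of $U$. Denote by $\Delta(\tau)$ the relative entropy that the law of $U$ loses in time $\tau$ under the Ornstein--Uhlenbeck semigroup, and put
$$
\kappa=\liminf_{\tau\to0}\frac{\Delta(\tau)}{\tau\log(1/\tau)}\,.
$$
We prove that $U$ equals a function of $Z$ outside an event of probability at most $\kappa$, and that the lower information dimension of $U$ given $Z$ is at most $\kappa$. If $\kappa=0$, in particular if the law of $U$ has finite Fisher information, then $U$ and $Z$ generate the same filtration. Both bounds are optimal up to a universal factor, and there are counterexamples with arbitrarily small $\kappa>0$. The filtrations also coincide whenever the likelihood ratio has bounded variation. As an application we characterize the Gaussian feedback links for which they coincide for every signal of finite mean energy.
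\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent
Let $(\Omega,\calF,(\calF_t,t\in[0,1]),P)$ be a filtered probability space carrying an $\R^d$-valued Brownian motion $B$. We write $\mu$ for the Wiener measure on $W=C_0([0,1],\R^d)$, $(\calB_t)$ for the canonical filtration, and $H$ for the Cameron--Martin space, with $|h|_H^2=\int_0^1|\dot h_s|^2ds$. All filtrations are completed. By a \emph{signal} we mean a process $u=\int_0^\cdot\dot u_sds$ with $\dot u$ adapted and $E[|u|_H^2]<\infty$. The observation $U=B+u$ generates a filtration $(\calU_t)$, in which the innovation
$$
Z_t=U_t-\int_0^tE[\dot u_s|\calU_s]\,ds
$$
is a Brownian motion. The conjecture of P.~Frost \cite{Fr} and T.~Kailath \cite{Ka} is that this whitening loses no information: the filtration $(\calZ_t)$ of $Z$ should be equal to $(\calU_t)$. When this is so, we say that $U$ has the \emph{innovation property}. The property depends only on the law $\nu$ of $U$, which has a density $L$ w.r.t.\ $\mu$.

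The example of B.S.~Tsirelson \cite{Ts} shows that some hypothesis is needed. Most of the known hypotheses concern the mechanism which produces the signal: independence of signal and noise in \cite{AM}, a diffusion model with regular coefficients in \cite{Kr}, a class of observation dependent signals in \cite{HL}. Others concern the drift as a Wiener functional. In \cite{UZ} it is supposed to be continuously differentiable along $H$, or to have a Sobolev derivative whose squared Hilbert--Schmidt norm is exponentially integrable, with localized variants; see also \cite{FUZ}. A.S.~\"Ust\"unel \cite{U09,U15} found a necessary and sufficient condition: after a Girsanov change of measure, the entropy of the law of $Z$ must equal the energy of the drift. This entropy involves the image of a measure under the whitening map, which is the map whose invertibility is in question.

In this paper we give criteria in which neither the whitening map nor a model of the signal appears. Let $B'$ be an independent Brownian motion, let $\nu_\tau$ be the law of $e^{-\tau}U+\sqrt{1-e^{-2\tau}}B'$, and define
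$$
\Delta(\tau)=H(\nu|\mu)-H(\nu_\tau|\mu),\qquad
\kappa=\liminf_{\tau\to0}\frac{\Delta(\tau)}{\tau\log(1/\tau)}\in[0,\infty],
$$
where $H(\nu|\mu)=E_\mu[L\log L]$. Our main result, Theorem \ref{main}, says that for every signal there is a Borel map $\Phi:W\to W$ such that
$$
P(U\neq\Phi(Z))\le\kappa,
$$
and that \emph{the innovation property holds if $\kappa=0$}. De Bruijn's identity bounds $\Delta(\tau)/\tau$ by the Fisher information $4E_\mu[|\nabla\sqrt L|_H^2]$. Hence the conjecture is true for every observation with finite Fisher information.

When the conjecture fails, $\kappa$ also bounds the number of real parameters which are lost, in the sense of information dimension (Theorem \ref{dim}). Both bounds are optimal up to a universal factor (Theorem \ref{sharp}). As a consequence, an estimate $\Delta\le\phi$ near zero forces the innovation property if and only if $\liminf_{\tau\to0}\phi(\tau)/(\tau\log(1/\tau))=0$.

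We first treat, by a shorter argument, the case where $L$ has bounded variation (Theorem \ref{bv}). In the last section we apply a local form of this result to a transmitter which has Gaussian side information about the noise and may use it in any causal, measurable way. The conjecture holds for all such signals if and only if, on a short interval after each instant, the maximal correlation between the side information and the new noise, given the past noise, is less than one (Theorem \ref{link}). The theorem of \cite{AM} is the case without side information.

Neither $\kappa=0$ nor bounded variation is necessary for an individual law. For instance, a drift which vanishes on $[0,1/2]$ and is afterwards a bounded Borel function of $U_{1/2}$ has the innovation property, however rough that function is.

The proofs borrow several ideas. As in \cite{AM}, we use the coupling of Yamada and Watanabe \cite{YW}. Estimates along the segment joining two solutions are familiar for equations with irregular drift, cf.\ \cite{Ve}, and a related interpolation is used in \cite{UZ}. The logarithmic functional in the proof of Theorem \ref{main} is that of Crippa and De Lellis \cite{CD}. Lemma \ref{hs} is a path space form of a computation known for the logarithmic Sobolev deficit \cite{ELS}. Both counterexamples adapt the mechanism of \cite{Ts}.

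\section{\bf Two observations with the same innovation}
\noindent
Let $d\nu=L\,d\mu$ be any probability on $W$. Write
$$
L_t=E_\mu[L|\calB_t]=1+\int_0^t\ell_s\,dW_s,\qquad \dot v_t=1_{\{L_t>0\}}\,\ell_t/L_t .
$$
The following facts are classical, cf.\ \cite{Fo,Le}. We have $\nu$-a.s.\ $\inf_tL_t>0$, $|v|_H<\infty$ and $\log L_t=\int_0^t\dot v_sdW_s-\half\int_0^t|\dot v_s|^2ds$. The process $I_W-v$ is a $\nu$-Brownian motion, and $H(\nu|\mu)=\half E_\nu[|v|_H^2]$. If $\nu$ is the law of $U=B+u$ for a signal $u$, the uniqueness of the semimartingale decomposition gives $\dot v_t(U)=E[\dot u_t|\calU_t]$. Therefore
\begin{equation}\label{ent}
H(\nu|\mu)=\half E\int_0^1|E[\dot u_t|\calU_t]|^2dt\le\half E[|u|_H^2].
\end{equation}

In this section and the next, $U$ is any process with law $\nu\ll\mu$, $Z=U-v(U)$ and $c_t=\dot v_t(U)$. On an enlarged space let $\vartheta$ be uniform on $[0,1]$ and independent of $U$. Choose a Borel map $\Psi$ such that $\Psi(z,\vartheta)$ has the conditional law of $U$ given $Z=z$, and put $U'=\Psi(Z,\vartheta)$. Then $U'$ has law $\nu$ and $U'=Z+v(U')$. Moreover $Z$ is a Brownian motion in the filtration of the pair $(U,U')$, cf.\ \cite{YW}. All computations involving $U'$ are made in this filtration.

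\begin{lemma}\label{yw}
There is a Borel map $\Phi$ with $P(U\ne\Phi(Z))\le P(U\ne U')$. If $U=U'$ a.s., then $U$ has the innovation property.
\end{lemma}
\nproof
By Fubini's theorem we can take $\Phi=\Psi(\cdot,x)$ for a suitable $x$. If $U=U'$, every bounded $\calU_t$-measurable $X$ satisfies $X=E[X|Z]$. Since the increments of $Z$ after $t$ are independent of $\calU_t$, we have $E[X|Z]=E[X|\calZ_t]$.
\nqed

For $t,\la\in[0,1]$ define
$$
a=U'-U\in H,\qquad r_t^2=\int_0^t|\dot a_s|^2ds,\qquad U^\la=U+\la a,
$$
$$
\rho_t^\la=\exp\left(-\int_0^t(c_s+\la\dot a_s)\,dZ_s-\half\int_0^t|c_s+\la\dot a_s|^2ds\right).
$$
The field $\rho$ is positive and continuous in $(t,\la)$, hence $\rho_*=\inf_{t,\la}\rho^\la_t>0$ a.s. We have
\begin{equation}\label{rho}
\rho_t^0L_t(U)=\rho^1_tL_t(U')=1,
\end{equation}
\begin{equation}\label{ratio}
\left|\log\frac{\rho_t^0}{\rho_t^\la}-\la\int_0^t\dot a_s\,dZ_s\right|\le |v(U)|_H\,r_t+\half r_t^2 .
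\end{equation}

Let $\calS$ be the space of functions $F(w)=\varphi(w(s_1),\dots,w(s_n))$, where $\varphi$ is smooth and bounded together with its derivatives. The gradient $\nabla F$ takes values in $H$, and $D_tF$ denotes its Lebesgue density. We use the everywhere defined version
$$
F_t(w)=\int_WF\bigl(w(\cdot\wedge t)+y-y(\cdot\wedge t)\bigr)\,d\mu(y)
$$
of $E_\mu[F|\calB_t]$, and the same notation for other bounded continuous functions. Between consecutive times $s_i$, $F_t$ solves the backward heat equation in the variable $w(t)$. By It\^o's formula,
\begin{equation}\label{ito}
dF_t(X)=f_t(X)\,dX_t,\qquad f_t=(D_tF)_t,
\end{equation}
for every continuous semimartingale $X$ with the bracket of a Brownian motion.

For $0\le t_0<t_1\le1$, let $H[t_0,t_1]$ be the space of $h\in H$ such that $\dot h$ vanishes outside $[t_0,t_1]$. We denote by $\Pi$ the orthogonal projection onto this space, and also its natural extension to $W$. The next lemma is a mean value inequality between $U$ and $U'$ which uses only the $L^1$-norm of the gradient.

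\begin{lemma}\label{mv}
{\rm(i)} If $0\le G\in\calS$, then $\rho^\la_tG_t(U^\la)$ is a supermartingale starting at $E_\mu[G]$.

{\rm(ii)} Assume that $r_{t_0}=0$ a.s. For each $F\in\calS$ there is a random variable $\Gamma$ such that $P(\Gamma>x)\le E_\mu[|\Pi\nabla F|_H]/x$ for $x>0$ and, almost surely,
$$
|F_t(U^\la)-F_t(U)|\le\frac{\Gamma}{\rho_*}\,r_t\qquad\text{for all }t\le t_1,\ \la\in[0,1].
$$
\end{lemma}
\nproof
We have $dU^\la=dZ+(c+\la\dot a)dt$ and $d\rho^\la=-\rho^\la(c+\la\dot a)dZ$. By (\ref{ito}) the product in (i) is a nonnegative local martingale, which proves (i).

Now take $G=|\Pi\nabla F|_H$. It is the uniform limit of the functions $(\eps+G^2)^{1/2}\in\calS$, so (i) holds for it too. Hence
$$
S_t=\int_0^1\rho_t^\la G_t(U^\la)\,d\la
$$
is a continuous nonnegative supermartingale, and $\Gamma=\sup_tS_t$ has the required tail. For $t\le t_1$ the path $a(\cdot\wedge t)$ belongs to $H[t_0,t_1]$ and has norm $r_t$. Thus $|\partial_\la F_t(U^\la)|\le G_t(U^\la)r_t$, and it remains to integrate in $\la$.
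\nqed

\section{\bf The case of a likelihood ratio of bounded variation}

\begin{definition}
A function $L\in L^1(\mu)$ has bounded variation if it is the $L^1(\mu)$-limit of a sequence $F^n\in\calS$ with $\sup_nE_\mu[|\nabla F^n|_H]<\infty$.
\end{definition}
\noindent
This is the usual notion, cf.\ \cite{FH,AMMP}. It covers the Sobolev spaces $\mathbb D_{p,1}$ for all $p\ge1$, the densities with finite Fisher information, and the indicators of sets of finite perimeter. We begin with a statement which is local in time.

\begin{proposition}\label{local}
Assume that $r_{t_0}=0$ a.s.\ and that $L_{t_1}$ is the $L^1(\mu)$-limit of a sequence $F^n\in\calS$ with $\sup_nE_\mu[|\Pi\nabla F^n|_H]<\infty$. Then $r_{t_1}=0$ a.s.
\end{proposition}
\nproof
By Doob's inequality we may pass to a subsequence along which $\sup_{t\le t_1}|F^n_t-L_t|\to0$ $\mu$-a.s. Since $\nu\ll\mu$, this convergence holds a.s.\ at $U$ and at $U'$. Let $\Gamma_n$ correspond to $F^n$ in Lemma \ref{mv}. By Fatou's lemma $\Gamma=\liminf\Gamma_n$ is a.s.\ finite, and
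$$
|L_t(U')-L_t(U)|\le\frac\Gamma{\rho_*}\,r_t,\qquad t\le t_1 .
$$
Both $L_t(U)$ and $L_t(U')$ are a.s.\ bounded away from zero, so a bound of the same form holds for their logarithms. By (\ref{rho}) and (\ref{ratio}) there is an a.s.\ finite $\Gamma'$ such that
$$
\left|\int_0^t\dot a_s\,dZ_s\right|\le\Gamma'r_t,\qquad t\le t_1 .
$$
By the Dambis--Dubins--Schwarz theorem the integral equals $\beta(r_t^2)$, where $\beta$ is a Brownian motion on an enlarged space. Since $r$ is continuous and $r_0=0$, on $\{r_{t_1}>0\}$ we have $|\beta(s)|\le\Gamma'\sqrt s$ for all small $s$. By the law of the iterated logarithm this event is negligible.
\nqed

\begin{theorem}\label{bv}
If the probability density $L$ has bounded variation, then a process with law $L\,d\mu$ has the innovation property. Moreover $L\,d\mu$ is the image of $\mu$ under an adapted perturbation of identity which is $\mu$-a.s.\ left invertible.
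\end{theorem}
\nproof
Apply Proposition \ref{local} with $t_0=0$, $t_1=1$, and then Lemma \ref{yw}. We obtain $U=\Phi(Z)$, where $\Phi=I_W+v\circ\Phi$ is adapted, sends $\mu$ to $\nu$, and has the left inverse $I_W-v$.
\nqed

\section{\bf Proof of the entropy dissipation criterion}
\noindent
The Ornstein--Uhlenbeck semigroup acting on the increments in $[t_0,t_1]$ is
$$
P^\Pi_\tau F(w)=\int_WF\bigl(w-\Pi w+e^{-\tau}\Pi w+\sqrt{1-e^{-2\tau}}\,\Pi y\bigr)\,d\mu(y).
$$
It is symmetric w.r.t.\ $\mu$. We put $J^\Pi(F)=E_\mu[|\Pi\nabla F|_H^2/F]$. The superscript is omitted when $[t_0,t_1]=[0,1]$, so that $d\nu_\tau=P_\tau L\,d\mu$.

\begin{lemma}\label{approx}
Let $M$ be a probability density of finite entropy, let $\tau>0$ and
$$
\delta=E_\mu[M\log M]-E_\mu[P^\Pi_\tau M\log P^\Pi_\tau M].
$$
{\rm(i)} For each $\tau'\ge\tau$, $P^\Pi_{\tau'}M$ is the $L^1(\mu)$-limit of a sequence $F^n\in\calS$ with $\inf F^n>0$ and $\limsup_n J^\Pi(F^n)\le\delta/\tau$.

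\noindent
{\rm(ii)} $\|M-P^\Pi_{2\tau}M\|_{L^1(\mu)}^2\le2\delta$.
\end{lemma}
\nproof
(i) Condition $M$ on the values of the path along increasing finite grids which contain $t_0,t_1$ and have dense union. These conditional expectations commute with $P^\Pi$. By martingale convergence they converge in $L^1$, and so do the two entropies. It therefore suffices to treat an $M$ which depends on finitely many increments.

In this case we use de Bruijn's identity and the monotonicity of the Fisher information along the semigroup (cf.\ \cite[Chapter 5]{BGL}), with the increments outside $[t_0,t_1]$ frozen. They give
$$
\delta=\int_0^\tau J^\Pi(P^\Pi_sM)\,ds\ge\tau J^\Pi(P^\Pi_{\tau'}M).
$$
Let $g=(P^\Pi_{\tau'}M)^{1/2}$. Cutting off and mollifying, we find $g_n\in\calS$ with $g_n\to g$ and $\Pi\nabla g_n\to\Pi\nabla g$ in $L^2(\mu)$. Then $F^n=g_n^2+1/n$ is suitable, since $J^\Pi(F^n)\le4E_\mu[|\Pi\nabla g_n|_H^2]$.

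(ii) By symmetry and Jensen's inequality,
$$
\delta=E_\mu\bigl[M(\log M-P^\Pi_\tau\log P^\Pi_\tau M)\bigr]\ge E_\mu\bigl[M\log(M/P^\Pi_{2\tau}M)\bigr].
$$
We conclude by Pinsker's inequality.
\nqed

The Fisher information of a density controls one derivative of its drift. Below, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{hs}
Let $F\in\calS$ with $\inf F>0$, and put $b_t=f_t/F_t$, with $f$ as in {\rm(\ref{ito})}. Then
$$
E_\mu\int_0^1F_t\,\|\nabla b_t\|_2^2\,dt\le J(F).
$$
\end{lemma}
\nproof
By homogeneity we may assume $E_\mu[F]=1$. The $H$-valued martingale $N_t=(\nabla F)_t$ satisfies $dN_t=n_t\,dW_t$ with $n_t=(D_t\nabla F)_t$. Under $F\,d\mu$, the process $N_t/F_t$ is a bounded martingale with terminal value $\nabla F/F$ and diffusion coefficient
$$
q_t=\frac{n_t}{F_t}-\frac{N_t\otimes f_t}{F_t^2}.
$$
Hence $E_\mu\int_0^1F_t\|q_t\|_2^2dt\le J(F)$. If $\Pi_t$ is the projection onto $H[0,t]$, then $\nabla F_t=\Pi_tN_t$ and $\nabla f_t=\Pi_tn_t$. Therefore $\nabla b_t=\Pi_tq_t$.
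\nqed

We can now prove the main result. The idea is that two solutions which separate must cross all the scales between $\sqrt\tau$ and $1$, and that each scale has a fixed cost in Fisher information.

\begin{theorem}\label{main}
For every signal $u$ we have $P(U\neq U')\le\kappa$. Consequently there is a Borel map $\Phi$ with $P(U\ne\Phi(Z))\le\kappa$, and if $\kappa=0$ then $\calU_t=\calZ_t$ for all $t\in[0,1]$.
\end{theorem}
\nproof
By Lemma \ref{yw} only the first claim needs a proof, and we may assume $\kappa<\infty$. Let $\tau\to0$ along a sequence which realizes the lower limit, and put $\La=\log(1/\tau)$. We write $X=O_P(x)$ if $X/x$ is bounded in probability along this sequence.

The entropy of $L$ is finite by (\ref{ent}). Lemma \ref{approx} with $\tau'=2\tau$ gives, for each $\tau$, some $F\in\calS$ with $\inf F>0$ and
\begin{equation}\label{choice}
\|F-L\|_{L^1(\mu)}=O(\sqrt{\tau\La}),\qquad J(F)\le(\kappa+o(1))\La .
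\end{equation}
By the Cauchy--Schwarz inequality, $E_\mu[|\nabla F|_H]=O(\sqrt\La)$. Let $b$ be as in Lemma \ref{hs}.

\smallskip\noindent
{\bf Step 1: approximation of the drift.} Apply the weak type $(1,1)$ inequalities of Doob and Burkholder to the martingale $L_t-F_t$. They give
\begin{equation}\label{weak}
\sup_t|L_t-F_t|+\left(\int_0^1|\ell_t-f_t|^2dt\right)^{1/2}=O_P(\sqrt{\tau\La})
\end{equation}
under $\mu$, hence also under $\nu\ll\mu$. Under $\nu$ we have $\inf_tL_t>0$, so $\sup_t1/F_t=O_P(1)$. We also have $|v|_H<\infty$ and
$$
\dot v_t-b_t=\frac{\ell_t-f_t}{F_t}+\dot v_t\,\frac{F_t-L_t}{F_t}.
$$
Since $U$ and $U'$ have law $\nu$, the process $e_t=|\dot v_t-b_t|(U)+|\dot v_t-b_t|(U')$ satisfies
\begin{equation}\label{err}
\int_0^1e_t^2\,dt=O_P(\tau\La).
\end{equation}

\noindent
{\bf Step 2: the density along the segment.} Let $T=\inf(t:r_t\ge1/\La)\wedge1$. By (\ref{rho}),
$$
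\rho^\la_tF_t(U^\la)=\frac{\rho^\la_t}{\rho^0_t}\cdot\frac{F_t(U^\la)}{L_t(U)}.
$$
We claim that both factors tend to $1$ in probability, uniformly in $t\le T$ and $\la\in[0,1]$. For the first factor this follows from (\ref{ratio}), because $r_T\le1/\La$ and $\sup_{t\le T}|\int_0^t\dot a\,dZ|$ has $L^2$-norm at most $2/\La$. For the second, Lemma \ref{mv}(ii) gives
$$
\sup_{t\le T,\,\la}|F_t(U^\la)-F_t(U)|=O_P(\La^{-1/2}),
$$
and we combine this with (\ref{weak}) and $\inf_tL_t(U)>0$.

Fix $\eps>0$ and put $\eta^2=\tau\La^2$. By the claim and (\ref{err}), the event
$$
A=\left\{\inf_{t\le T,\,\la}\rho^\la_tF_t(U^\la)\ge\frac1{1+\eps}\right\}\cap\left\{\int_0^1e_t^2dt\le\eta^2\right\}
$$
has probability tending to one.

Let $g_t^2=\int_0^1\|\nabla b_t(U^\la)\|_2^2\,d\la$. For fixed $t$, the function $G=F_t\|\nabla b_t\|_2^2$ belongs to $\calS$ and $G_t=G$. Lemmas \ref{mv}(i) and \ref{hs} then yield
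\begin{equation}\label{cost}
\begin{split}
E\left[1_A\int_0^Tg_t^2dt\right]
&\le(1+\eps)\int_0^1\!\!\int_0^1E\bigl[\rho_t^\la\,(F_t\|\nabla b_t\|^2_2)(U^\la)\bigr]\,d\la\,dt\\
&\le(1+\eps)J(F).
\end{split}
\end{equation}

\noindent
{\bf Step 3: the logarithmic estimate.} The function $b_t$ depends only on the path up to time $t$, so $|b_t(U')-b_t(U)|\le g_tr_t$. Since $\dot a_t=\dot v_t(U')-\dot v_t(U)$, for almost all $t$ we get
$$
\frac{d}{dt}r_t^2\le(g_tr_t+e_t)^2\le\left(g_t^2+\frac{e_t^2}{\eta^2}\right)(r_t^2+\eta^2).
$$
Hence, on $A$,
$$
\log\left(1+\frac{r_T^2}{\eta^2}\right)\le\int_0^Tg_t^2\,dt+1 .
$$
On $\{r_1\ge1/\La\}$ we have $r_T=1/\La$, and the left hand side is at least $\La-4\log\La$. Taking expectations and using (\ref{cost}) and (\ref{choice}), we obtain
$$
(\La-4\log\La)\,P\bigl(A\cap\{r_1\ge1/\La\}\bigr)\le(1+\eps)(\kappa+o(1))\La+1 .
$$
Divide by $\La$, let $\tau\to0$, and then let $\eps\to0$. This gives $P(r_1>0)\le\kappa$.
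\nqed

Next we measure what is lost when $\kappa>0$. Let $Y=U+\sigma B'$, with filtration $(\calY_t)$, where $B'$ is a Brownian motion independent of $U$. Define the lower information dimension of $U$ given $Z$ by
$$
\ldim(U|Z)=\liminf_{\sigma\to0}\frac{I(U;Y|Z)}{\log(1/\sigma)},
$$
where $I$ is the conditional mutual information. For a real random variable in Gaussian noise, the corresponding ratio gives R\'enyi's information dimension, cf.\ \cite{GS}. Recall that $c_t=E[\dot u_t|\calU_t]$, and put
$$
m(\sigma)=E\int_0^1|c_t-E[c_t|\calY_t]|^2dt .
$$

\begin{theorem}\label{dim}
For every signal, and $\sigma^2=e^{2\tau}-1$, we have
\begin{equation}\label{mmse}
\sigma^2I(U;Y|Z)\le\half m(\sigma)=\Delta(\tau)-\sigma^2H(\nu_\tau|\mu).
\end{equation}
In particular
$$
\ldim(U|Z)\le\kappa=\liminf_{\sigma\to0}\frac{m(\sigma)}{\sigma^2\log(1/\sigma^2)}\,.
$$
\end{theorem}
\nproof
The process $e^{-\tau}Y$ has law $\nu_\tau$. It is the sum of the standard Brownian motion $e^{-\tau}(Z+\sigma B')$ and the signal $e^{-\tau}\int_0^\cdot c_sds$. By (\ref{ent}),
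$$
e^{2\tau}H(\nu_\tau|\mu)=\half E\int_0^1|E[c_t|\calY_t]|^2dt=H(\nu|\mu)-\half m(\sigma),
$$
which is the equality in (\ref{mmse}).

Given $Z$, the process $(Y-Z)/\sigma=B'+\sigma^{-1}\int_0^\cdot c_sds$ is a signal in independent noise. Duncan's theorem \cite{Du} states that the mutual information is then half the causal mean square error. Thus
$$
I(U;Y|Z)=\frac1{2\sigma^2}E\int_0^1|c_t-E[c_t|\calZ_1\vee\calY_t]|^2dt\le\frac{m(\sigma)}{2\sigma^2}.
$$
The last assertion follows from $\sigma^2\sim2\tau$ and $0\le H(\nu_\tau|\mu)\le H(\nu|\mu)$.
\nqed

\noindent{\bf Remark:} Any causal estimator gives an upper bound for $m(\sigma)$. Hence, to prove the innovation property, it suffices to reproduce the filter $c$ causally from $U+\sigma B'$ with mean square error $o(\sigma^2\log(1/\sigma))$.

\medskip
The last two theorems are optimal up to a constant factor. We do not know the best constants.

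\begin{theorem}\label{sharp}
For every $p\in(0,1]$ there is a signal with $|\dot u|\le1$ such that
$$
\limsup_{\tau\to0}\frac{\Delta(\tau)}{\tau\log(1/\tau)}\le47p,
$$
while $\ldim(U|Z)\ge p$ and $P(U\ne\Phi(Z))\ge p$ for every Borel map $\Phi$.
\end{theorem}
\nproof
We take $d=1$; for larger $d$ use only the first coordinate. For $k\ge1$ put
$$
s_k=\half+2^{-k},\qquad \eta_k(w)=2^{k+1}\bigl(w(s_k)-w(s_{k+1})\bigr).
$$
Let $\psi(x)=2\,\mathrm{dist}(x,\mathbb Z)$. Choose a Lipschitz function $\chi:\R\to[0,1]$ with $\mu(\chi(W_{1/2})=1)=p$ and $E_\mu[\chi(W_{1/2})^2]\le2p$. Define $\dot v_t=0$ for $t\le1/2$ and
$$
\dot v_t(w)=\chi(w(1/2))\,\psi(\eta_{k+1}(w)),\qquad s_{k+1}<t\le s_k .
$$
Girsanov's theorem provides a weak solution of $U=B+v(U)$. For the signal $u=v(U)$ we have $Z=B$.

Use $\dot v_t(Y)$ as an estimator of $c_t=\dot v_t(U)$. For $s_{k+1}<t\le s_k$ its error is at most
$$
\mathrm{Lip}(\chi)\,\sigma|B'_{1/2}|+\chi(U_{1/2})\min\bigl(1,2\sigma|\eta_{k+1}(B')|\bigr).
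$$
Since $\eta_{k+1}(B')$ has variance $2^{k+2}$, we get
$$
m(\sigma)\le O(\sigma^2)+4p\sum_{k\ge1}\min(2^{-k-1},8\sigma^2)
=\frac{32p}{\log2}\,\sigma^2\log\frac1{\sigma^2}+O(\sigma^2).
$$
The bound on $\Delta$ follows from (\ref{mmse}).

On the event $A=\{\chi(Z_{1/2})=1\}$ we have $\eta_k(U)=\eta_k(Z)+\psi(\eta_{k+1}(U))$. Let $\calH_n$ be generated by $\calZ_{1/2}$ and the increments of $Z$ after $s_n$. Given $\calH_n\vee\calU_{s_{n+1}}$, the variable $\eta_n(U)$ is Gaussian with variance $2^{n+1}$. Hence its conditional law modulo one, given $\calH_n$, is within total variation distance $\eps_n$ of the uniform law, where $\eps_n\to0$ is deterministic.

Each map $x\mapsto z+\psi(x)$ preserves the uniform law on $\R/\mathbb Z$, and $\eta_1(Z),\dots,\eta_{n-1}(Z)$ are $\calH_n$-measurable. So on $A$ the same estimate holds for $\eta_1(U)$. As $\calH_n$ increases to $\calZ_1$, we conclude that on $A$ the conditional law of $\eta_1(U)$ modulo one, given $Z$, is uniform. Therefore $P(U\neq\Phi(Z))\ge P(A)=p$.

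Moreover, on $A$ the conditional density of $\eta_1(U)$ is at most one. The same is then true of $\eta_1(Y)=\eta_1(U)+\sigma\eta_1(B')$, whose conditional differential entropy is thus nonnegative. Since $\eta_1(B')$ has variance $4$,
$$
I(U;Y|Z)\ge I(\eta_1(U);\eta_1(Y)|Z)\ge-\frac p2\log(8\pi e\sigma^2).
$$
This gives $\ldim(U|Z)\ge p$.
\nqed

\begin{corollary}
Let $\phi:(0,1)\to(0,\infty)$. The innovation property holds for all the signals which satisfy $\Delta(\tau)\le\phi(\tau)$ for all small $\tau$ if and only if
$$
\liminf_{\tau\to0}\frac{\phi(\tau)}{\tau\log(1/\tau)}=0 .
$$
\end{corollary}
\nproof
Sufficiency follows from Theorem \ref{main}. If the lower limit is positive, apply Theorem \ref{sharp} with $47p$ smaller than it.
\nqed

\section{\bf Characterization of the Gaussian feedback links}
\noindent
For $h\in H$ we write $B(h)=\int_0^1\dot h_s\,dB_s$, and similarly $U(h)$ and $Z(h)$.

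\begin{definition}
A Gaussian link is an increasing family $(K_t,t\in[0,1])$ of closed separable subspaces of $L^2(P)$ such that $K_1$ and $B$ are jointly centered Gaussian, and $K_t$ is orthogonal to the increments of $B$ after $t$. A signal uses the link if $\dot u$ is adapted to $\sigma(\theta,K_t)$ for some message $\theta$. Here $\theta$ is any random element independent of $(B,K_1)$, on an enlarged space if necessary.
\end{definition}
\noindent
Thus $K_t$ is what the transmitter knows about the noise at time $t$, and $B$ is a Brownian motion for $\calF_t=\sigma(\theta,K_t,B_s,s\le t)$. For $s<t$ define
$$
\gamma(s,t)=\inf\bigl\{\mathrm{Var}\bigl(B(h)\,\big|\,K_t,\ B|_{[0,s]}\bigr):\ h\in H[s,t],\ |h|_H=1\bigr\}.
$$
Then $\sqrt{1-\gamma(s,t)}$ is the maximal correlation mentioned in the introduction.

\begin{theorem}\label{link}
The innovation property holds for every signal which uses a given Gaussian link if and only if for every $s\in[0,1)$ there is some $t\in(s,1]$ with $\gamma(s,t)>0$. If this condition fails, there is a counterexample with bounded energy and a message of one bit.
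\end{theorem}
\nproof
{\bf Sufficiency:} Let $t_0$ be the largest time such that $r_{t_0}=0$ a.s., and suppose that $t_0<1$. Choose $t_1>t_0$ and $0<\gamma<\gamma(t_0,t_1)$; note that $\gamma<1$. The stopped signal $\bar u=u(\cdot\wedge t_1)$ is a function of $(\theta,K_{t_1})$, and $B+\bar u$ has law $L_{t_1}d\mu$.

The quadratic form
$$
(\xi,h)\mapsto\mathrm{Var}(\xi+B(h))-\gamma|\Pi h|_H^2
$$
is nonnegative on $K_{t_1}\times H$. Hence the joint law of $(\theta,K_{t_1},B)$ can be realized with
$$
B=QB^0+\sqrt\gamma\,\Pi B^1,\qquad Q=I_W-\Pi+\sqrt{1-\gamma}\,\Pi .
$$
Here $B^0$ and $B^1$ are standard Brownian motions, $(K_{t_1},B^0)$ is Gaussian, and $\theta$, $(K_{t_1},B^0)$, $B^1$ are mutually independent.

The processes $QB^0$ and $B$ have the same covariances with $K_{t_1}$. So the increments of $B^0$ after $t$ are independent of $(\theta,K_{t\wedge t_1},B^0|_{[0,t]})$. Thus $Q^{-1}\bar u$ is a signal for $B^0$, and by (\ref{ent}) the law of $B^0+Q^{-1}\bar u$ has a density $M$ of finite entropy. From
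$$
B+\bar u=Q(B^0+Q^{-1}\bar u)+\sqrt\gamma\,\Pi B^1
$$
we see that $L_{t_1}=P^\Pi_\tau M$ with $e^{-2\tau}=1-\gamma$. By Lemma \ref{approx}(i) and the Cauchy--Schwarz inequality, the hypothesis of Proposition \ref{local} is satisfied. Hence $r_{t_1}=0$ a.s., a contradiction. Therefore $t_0=1$, and Lemma \ref{yw} applies.

\smallskip\noindent
{\bf Necessity:} Suppose that $s<1$ and $\gamma(s,t)=0$ for all $t>s$. Put $\alpha_k=2^{-k}$. The elements of $H[s,t]$ which vanish near $s$ are dense in $H[s,t]$. We can therefore choose recursively times $1=s_1>s_2>\cdots$ decreasing to $s$, unit vectors $h_k\in H[s_{k+1},s_k]$, and elements $h_k'\in H[0,s]$ (zero if $s=0$), $\xi_k\in K_{s_k}$ such that
$$
\|B(h_k-h_k')-\xi_k\|_{L^2(P)}\le\alpha_k^3 .
$$
Let $\theta$ be uniform on $\{0,1\}$, and let $A_k$ be the event that $\theta$ has the parity of $k$. With $\{x\}$ denoting the fractional part of $x$, define
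$$
u=\sum_{k\ge1}2\alpha_k\,1_{A_k}\,\{\xi_{k+1}/\alpha_{k+1}\}\,h_k .
$$
This signal uses the link and has bounded energy. Put
$$
x_k=\frac{B(h_k-h'_k)}{\alpha_k},\qquad y_k=\frac{U(h_k-h_k')}{\alpha_k},\qquad z_k=\frac{Z(h_k-h_k')}{\alpha_k}.
$$
We compute the filter for $s_{k+1}<t\le s_k$ from three observations.

First, $x_k$ is Gaussian with variance at least one, so its density modulo one is at most $2$. Also $\|x_k-\xi_k/\alpha_k\|_{L^2}\le\alpha_k^2$. These two variables have the same integer part unless they differ by more than $\alpha_k$ or $\mathrm{dist}(x_k,\mathbb Z)\le\alpha_k$. Hence $E|\{x_k\}-\{\xi_k/\alpha_k\}|\le6\alpha_k$.

Secondly, on $A_k$ the derivative $\dot u$ vanishes on $[0,s]$ and on $[s_{k+2},s_{k+1}]$. So on $A_k$ we have $x_{k+1}=y_{k+1}$, and $y_{k+1}$ is $\calU_t$-measurable.

Thirdly, by (\ref{ent}) each conditional law of $U|_{[0,t]}$ given $\theta$ has entropy at most $3\alpha_k^2$ w.r.t.\ the Wiener measure. The quantity $E|2P(A_k|\calU_t)-1|$ is the total variation distance between these two laws. By Pinsker's inequality it is $O(\alpha_k)$.

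Together these give, with a universal constant $C$,
$$
E\Bigl|E\bigl[2\cdot1_{A_k}\{\xi_{k+1}/\alpha_{k+1}\}\,\big|\,\calU_t\bigr]-\{y_{k+1}\}\Bigr|\le C\alpha_k .
$$
Integrating against $|\dot h_k(t)|^2dt$ and using $U=Z$ on $[0,s]$, we obtain
$$
y_k=z_k+\{y_{k+1}\}+\eps_k,\qquad E|\eps_k|\le C\alpha_k .
$$
Consequently, for $n>k$,
$$
y_k=z_k+\dots+z_n+y_{n+1}+(\eps_k+\dots+\eps_n)\pmod 1 .
$$
Let $\calH_n$ be generated by $\calZ_s$ and the increments of $Z$ after $s_n$. The variables $z_k,\dots,z_{n-1},y_{n+1}$ are measurable w.r.t.\ $\calH_n\vee\calU_{s_{n+1}}$. Given this $\sigma$-algebra, $z_n$ is Gaussian with variance $\alpha_n^{-2}$. Hence
$$
E\bigl|E[e^{2\pi iy_k}|\calH_n]\bigr|\le e^{-2\pi^2/\alpha_n^2}+4\pi C\alpha_k .
$$
Letting $n\to\infty$, we get $E|E[e^{2\pi iy_k}|Z]|\le4\pi C\alpha_k$, which is less than one for large $k$. For such $k$, the variable $y_k$ is a function of $U$ but not of $Z$.
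\nqed

\noindent{\bf Remark:} The condition holds if $K_t=\{0\}$, which is the setting of \cite{AM}, and for every link which reveals the noise with a fixed positive delay. Suppose instead that the transmitter sees $B_t+\int_0^t\eps(s)\,dB'_s$, where $\eps$ is a bounded deterministic function and $B'$ is an independent Brownian motion. Then $\gamma(s,t)$ is the essential infimum of $\eps^2/(1+\eps^2)$ on $[s,t]$. The conjecture is therefore true for all the signals using this link exactly when $|\eps|$ is essentially bounded away from zero on a right neighbourhood of each point of $[0,1)$.

\begin{thebibliography}{99}

\bibitem{AM}
D. Allinger and S.K. Mitter: ``New results on the innovations problem for non-linear filtering''. Stochastics {\bf 4}, 339--348, 1981.

\bibitem{AMMP}
L. Ambrosio, M. Miranda Jr., S. Maniglia and D. Pallara: ``BV functions in abstract Wiener spaces''. J. Funct. Anal. {\bf 258}, 785--813, 2010.

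\bibitem{BGL}
D. Bakry, I. Gentil and M. Ledoux: {\sl Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{CD}
G. Crippa and C. De Lellis: ``Estimates and regularity results for the DiPerna--Lions flow''. J. Reine Angew. Math. {\bf 616}, 15--46, 2008.

\bibitem{Du}
T.E. Duncan: ``On the calculation of mutual information''. SIAM J. Appl. Math. {\bf 19}, 215--220, 1970.

\bibitem{ELS}
R. Eldan, J. Lehec and Y. Shenfeld: ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process''. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 56}, 2253--2269, 2020.

\bibitem{FUZ}
D. Feyel, A.S. \"Ust\"unel and M. Zakai: ``The realization of positive random variables via absolutely continuous transformations of measure on Wiener space''. Probab. Surveys {\bf 3}, 170--205, 2006.

\bibitem{Fo}
H. F\"ollmer: ``An entropy approach to the time reversal of diffusion processes''. Lecture Notes in Control and Inform. Sci. {\bf 69}, 156--163. Springer, 1985.

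\bibitem{Fr}
P. Frost: {\sl Estimation in Continuous-Time Nonlinear Systems}. Dissertation, Stanford University, 1968.

\bibitem{FH}
M. Fukushima and M. Hino: ``On the space of BV functions and a related stochastic calculus in infinite dimensions''. J. Funct. Anal. {\bf 183}, 245--268, 2001.

\bibitem{GS}
A. Guionnet and D. Shlyakhtenko: ``On classical analogues of free entropy dimension''. J. Funct. Anal. {\bf 251}, 738--771, 2007.

\bibitem{HL}
A.J. Heunis and V.M. Lucic: ``On the innovations conjecture of nonlinear filtering with dependent data''. Electron. J. Probab. {\bf 13}, 2190--2216, 2008.

\bibitem{Ka}
T. Kailath: ``Some extensions of the innovations theorem''. Bell System Tech. J. {\bf 50}, 1487--1494, 1971.

\bibitem{Kr}
N.V. Krylov: ``On the coincidence of $\sigma$-algebras in the filtration problem for diffusion processes''. Teor. Veroyatnost. i Primenen. {\bf 24}, 771--780, 1979.

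\bibitem{Le}
J. Lehec: ``Representation formula for the entropy and functional inequalities''. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 49}, 885--899, 2013.

\bibitem{Ts}
B.S. Tsirelson: ``An example of a stochastic differential equation having no strong solution''. Theory Probab. Appl. {\bf 20}, 416--418, 1975.

\bibitem{U09}
A.S. \"Ust\"unel: ``Entropy, invertibility and variational calculus of adapted shifts on Wiener space''. J. Funct. Anal. {\bf 257}, 3655--3689, 2009.

\bibitem{U15}
A.S. \"Ust\"unel: ``Entropic solution of the innovation conjecture of T. Kailath''. Kyoto J. Math. {\bf 55}, 555--566, 2015.

\bibitem{UZ}
A.S. \"Ust\"unel and M. Zakai: ``Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space''. Probab. Theory Related Fields {\bf 139}, 207--234, 2007.

\bibitem{Ve}
A.Yu. Veretennikov: ``On strong solutions and explicit formulas for solutions of stochastic integral equations''. Math. USSR Sbornik {\bf 39}, 387--403, 1981.

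\bibitem{YW}
T. Yamada and S. Watanabe: ``On the uniqueness of solutions of stochastic differential equations''. J. Math. Kyoto Univ. {\bf 11}, 155--167, 1971.

\end{thebibliography}
\end{document}
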